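# Local Ordinal Embedding Below the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can the $k$-nearest neighbor graph of data of intrinsic dimension $d$ be drawn in $\mathbb R^p$ when $p<d$? We show that the largest fraction of neighbors that any embedding can keep converges to a constant $\gamma(d,p)$, which depends neither on the data manifold nor on the density. For fixed $p$ this constant has the exact order $d^{-1/2}(\sqrt3/2)^d$. It is exponentially small whenever $p\le(1-\varepsilon)d$, so keeping even one percent of the neighbors takes $(1-o(1))d$ dimensions. We also prove that the smallest possible fraction of violated local ordinal constraints has order $(k/n)^{p/d}$, and that minimizers of the Local Ordinal Embedding objective attain this order. No regularity of the embedding is assumed.

## 1. Introduction

Local ordinal embedding starts from the directed, unweighted $k$-nearest neighbor (kNN) graph $G$ of unobserved points $X_1,\dots,X_n$. We identify $G$ with its set of $nk$ edges. The task is to find a configuration $Z=(z_1,\dots,z_n)$ in $\mathbb R^p$ such that, for distinct $i,j,l$,

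$$(i,j)\in G,\ (i,l)\notin G\ \Longrightarrow\ |z_i-z_j|<|z_i-z_l|. \qquad(\star)$$

Terada & von Luxburg (2014) proposed an algorithm for this task (LOE) and a score for its output, the graph adjusted Rand index (GARI). Their theory concerns the realizable case, in which the data lie in $\mathbb R^p$. Their experiments also include five-dimensional data drawn in the plane. This second situation is the usual one in visualization: the intrinsic dimension $d$ exceeds $p$, and $(\star)$ has no solution. We determine what can be achieved there.

**The best possible score.** GARI is asymptotically the fraction of edges of $G$ that reappear in the kNN graph of $Z$. We prove that its maximum over all configurations converges to a constant $\gamma(d,p)$, and that for absolute constants $c,C>0$ and all $p<d$,

$$c\,\frac{\sqrt{d/p}}{d-p}\Big(\frac{\sqrt3}{2}\Big)^{d-p}\ \le\ \gamma(d,p)\ \le\ \frac{C}{\sqrt d}\Big(\frac{\sqrt3}{2}\Big)^{d-5p/3}.$$

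For fixed $p$ the two sides agree up to a constant factor. The upper bound applies to LOE, t-SNE, UMAP and every other method, including methods that see the coordinates.

**No dimension reduction for neighbors.** One might hope for an ordinal Johnson–Lindenstrauss lemma, in which far fewer than $d$ dimensions retain a fixed share of the neighbors. We show that $\gamma(d,p)\to0$ as $d\to\infty$ whenever $d-p\ge 8d/\log d$.

**Optimality of LOE.** Every configuration violates a fraction at least of order $(k/n)^{p/d}$ of the constraints $(\star)$. Minimizers of the LOE objective match this bound up to a constant factor. To our knowledge this is the first guarantee for LOE in the non-realizable case.

## 2. Related work

**Ordinal embedding.** Recovery in the realizable case is studied by Kleindessner & von Luxburg (2014), Hashimoto et al. (2015) and Arias-Castro (2017). Chatziafratis & Indyk (2023) and Snoeck et al. (2025) bound the dimension needed to preserve *all* neighbor relations of worst-case inputs or random graphs. Schibler et al. (2025) treat kNN realization as an algorithmic problem.

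**Limits of dimension reduction.** Neighbor overlap is a standard quality measure (Lee & Verleysen, 2009). A recent empirical study finds it below $0.1$ for all tested methods at intrinsic dimension $128$ (arXiv:2612.32285). The closest theory is due to Lui et al. (2018). They show that perfect precision and perfect recall are incompatible. For Lipschitz maps they use the waist inequality to bound precision at a worst point and, for special classes of maps, on average. Their bound decays exponentially in $d-p$, but it depends on the Lipschitz constant and the retrieval radii, and it does not cover embeddings that tear the data. Sao (2026) gives limits for linear sketches. Han et al. (2026) bound planar overlap through the hubs of $G$, which receive a negligible share of the edges in our regime.

**Tools.** We use ball carving (Charikar et al., 1998; Andoni & Indyk, 2006), the splitting of scales into residue classes (Assouad, 1983), and the packing arguments and separators of Miller et al. (1997). Bounding collisions by small-set expansion is familiar from locality-sensitive hashing (Motwani et al., 2007). The number $(\sqrt3/2)^d$ occurs in the sharp Young inequality (Beckner, 1975) and in the clustering coefficient of geometric graphs (Dall & Christensen, 2002). The main new ingredients are Propositions 6 and 8, which apply to arbitrary configurations in $\mathbb R^p$.

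## 3. The optimal score: universality

### 3.1. Setting

In Sections 3 and 4, the $X_i$ are i.i.d. with an arbitrary density on an embedded $d$-dimensional $C^1$ submanifold $\mathcal M\subset\mathbb R^D$. This includes every density on $\mathbb R^d$. The graph $G$ uses Euclidean distance, with ties broken arbitrarily. We let $k\to\infty$ and $k/n\to0$.

In these two sections configurations have distinct pairwise distances, so that their kNN graph $\hat G$ is unambiguous. Define the recall $\mathrm{Rec}(Z)=|G\cap\hat G|/(nk)$. Since all out-degrees equal $k$, the definition of GARI reduces to

$$\mathrm{GARI}=\frac{\mathrm{Rec}-k/(n-1)}{1-k/(n-1)}=\mathrm{Rec}+o(1).$$

Let $\lambda$ be Lebesgue measure on $\mathbb R^d$, scaled so that the unit ball has measure one, and let $\lambda^2=\lambda\otimes\lambda$. For a cube $Q$ and a measurable map $T:Q\to\mathbb R^p$, put

$$E_Q=\{(x,y)\in Q^2:|x-y|\le1\},$$
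$$U(x)=\big\{y\in Q:\ \lambda\{v\in Q:|Tv-Tx|\le|Ty-Tx|\}\le1\big\}.$$

The set $U(x)$ is the embedded neighborhood of $x$. As a union of nested sets of measure at most one, it satisfies $\lambda(U(x))\le1$. Define

$$\Gamma(Q,T)=\frac{\lambda^2\{(x,y)\in E_Q:y\in U(x)\}}{\lambda(Q)},\qquad \gamma(d,p)=\sup_{Q,T}\Gamma(Q,T)\le1 .$$

### 3.2. Convergence

**Theorem 1** (Universality)**.** *The maxima of $\mathrm{Rec}$ and of $\mathrm{GARI}$ over configurations in $\mathbb R^p$ converge in probability to $\gamma(d,p)$.*

The proof compares $G$ with many copies of $E_Q$.

**Proposition 2** (Flattening)**.** *Fix a cube $Q$ and $\eta\in(0,1/2)$. With probability tending to one, there are $g$ disjoint groups of indices and, within each group, disjoint sets $S_i\subset Q$ of measure $1/k$, such that*

*(a) $|gk\lambda(Q)-n|\le\eta n$;*

*(b) in each group, the products $S_i\times S_j$ with $(i,j)\in G$ cover $E_Q$ up to measure $\eta\lambda(Q)$.*

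Place the $g$ copies of $Q$ in $\mathbb R^d$ at mutual distance greater than one, and set $S_i=\emptyset$ for indices in no group. Define

$$w_{ij}=k^2\lambda^2\{(x,y)\in S_i\times S_j:|x-y|\le1\}\in[0,1].$$

Whenever we use these weights, we take $Q$ so large that $\lambda^2(E_Q)\ge(1-\eta)\lambda(Q)$. Then (b) gives $\sum_Gw_{ij}\ge gk^2(1-2\eta)\lambda(Q)$, and by (a),

$$\sum_{(i,j)\in G}(1-w_{ij})\le3\eta nk. \qquad(1)$$

*Proof of Theorem 1.* For the upper bound, take any $Z$ and any group. Let $T=z_i$ on $S_i$, and send the rest of $Q$ far away. Suppose that $(i,j)\in\hat G$ lies in the group and that $z_j$ is not the $k$-th neighbor of $z_i$. At most $k$ points, including $z_i$, lie within distance $|z_i-z_j|$ of $z_i$. Hence $S_j\subset U(x)$ for all $x\in S_i$, and such pairs have total weight at most $k^2\gamma\lambda(Q)$. Summing over groups and using (1) gives $\mathrm{Rec}(Z)\le\gamma+4\eta+1/k$.

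For the lower bound, fix $(Q,T)$. Draw $x_i$ uniformly from $S_i\subset Q$, independently, and let $z_i=Tx_i$. Move the groups and the remaining indices far apart.

Given $x_i$, consider the indices $l\ne i$ of its group with $x_l\in U(x_i)$. Their number is a sum of independent indicators with mean at most $k$, so its expected excess over $k$ is at most $\sqrt k$. These points are strictly closer to $z_i$ than all others, and this survives a small perturbation that removes ties. Apart from the excess, they are therefore neighbors of $i$ in $\hat G$.

By (b), the expected number of edges $(i,j)\in G$ in a group with $x_j\in U(x_i)$ is at least $k^2(\Gamma(Q,T)-\eta)\lambda(Q)$. So some outcome has $\mathrm{Rec}\ge\Gamma(Q,T)-2\eta-k^{-1/2}$. □

*Proof of Proposition 2.* Fix a small $\varepsilon$ and a much smaller $\varepsilon'$. On a small open patch of $\mathcal M$, projection onto a tangent space is a chart that changes distances by a factor of at most $1+\varepsilon$. Finitely many disjoint patches carry all but $\varepsilon'$ of the probability. In these charts, approximate the density within $\varepsilon'$ in $L^1$ by a finite sum $\sum_af_a1_{C_a}$, with $f_a>0$ and disjoint closed cubes $C_a$.

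Rescale $C_a$ so that $nf_a\,dx$ becomes $k\,d\lambda$. The scale factors tend to infinity, and the rescaled cubes have total measure $(1\pm2\varepsilon')n/k$. Tile each with translates of $Q$. Divide the tiles into congruent cells of diameter at most $\varepsilon$ and measure $v$. Call a cell good if it lies in its cube $C_a$ and contains $(1\pm\varepsilon)kv$ sample points. Call a tile good if all cells within distance two of it are good.

There are $O(n/k)$ cells inside the cubes. Separating bias from fluctuation and using Cauchy–Schwarz gives

$$\sum_{\text{cells}}\mathbb E\,|\text{count}-kv|\le\varepsilon'n+O(n/\sqrt k).$$

A bad cell spoils a bounded number of tiles, and only $o(n/k)$ tiles are near the boundary of a cube. By Markov's inequality, the number $g$ of good tiles satisfies (a) with limiting probability as close to one as we wish, provided $\varepsilon'$ is small.

Each good tile gives a group. Select $\lfloor(1-\varepsilon)kv\rfloor$ points from each of its cells, and assign them disjoint subsets $S_i$ of that cell, each of measure $1/k$. Let $x\in S_i$ and $y\in S_j$ with $i\ne j$ and $|x-y|\le1-6\varepsilon$. For large $n$, every sample point at least as close to $X_i$ as $X_j$ lies in the same patch, at chart distance at most $(1+\varepsilon)(1-4\varepsilon)$. There are at most $(1+\varepsilon)(1-2\varepsilon)^dk\le k$ such points, so $(i,j)\in G$. The uncovered part of $E_Q$ thus has measure $(O_d(\varepsilon)+o(1))\lambda(Q)$, which gives (b). □

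## 4. The optimal score: its value

Write $\beta=\sqrt3/2$. Let $h_d$ be the probability that two independent uniform points of the unit ball in $\mathbb R^d$ are within distance one. Let $\tau_p$ be the kissing number, the largest number of unit vectors in $\mathbb R^p$ with pairwise inner products at most $1/2$. In this section $c$ and $C$ denote positive absolute constants.

**Theorem 3** (Optimal recall)**.** *We have $\gamma(d,p)=1$ if and only if $p\ge d$. For $1\le p<d$,*

$$\text{(i)}\quad c\,\frac{\sqrt{d/p}}{d-p}\,\beta^{d-p}\le\gamma(d,p)\le\frac{C}{\sqrt d}\,\beta^{d-5p/3},$$

$$\text{(ii)}\quad \gamma(d,p)\le Cd^3\exp\big(-d\cdot2000^{-d/(d-p)}\big),$$

$$\text{(iii)}\quad \gamma(d,p)^2\le2\tau_ph_d .$$

We will see that $h_d\asymp d^{-1/2}\beta^d$. Thus for fixed $p$ the optimal recall has the order of the clustering coefficient $h_d$, and for $p=o(d)$ we have $\gamma(d,p)^{1/d}\to\sqrt3/2$. Bound (ii) is exponentially small for $p\le(1-\varepsilon)d$, and it tends to zero if $d-p\ge8d/\log d$. Bound (iii) gives explicit numbers: with Proposition 4 it yields $\gamma(30,2)<0.25$ and $\gamma(50,2)<0.052$.

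### 4.1. Estimates for balls

Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$. We use the standard bounds $\sqrt{m/2\pi}\le\omega_{m-1}/\omega_m\le\sqrt{(m+1)/2\pi}$. Two unit balls at distance $t\le2$ share the volume fraction

$$\ell_m(t)=\frac{2\omega_{m-1}}{\omega_m}\int_{t/2}^1(1-u^2)^{(m-1)/2}\,du,$$

and we put $\ell_m(t)=0$ for $t>2$. For $t\le2$,

$$\frac{(1-t^2/4)^{(m+1)/2}}{\sqrt{2\pi m}}\le\ell_m(t)\le(1-t^2/4)^{m/2},\qquad \frac t2\le1-\ell_m(t)\le mt. \qquad(2)$$

The first bound follows by inserting a factor $u$ in the integral. The second holds because the intersection lies in a ball of radius $\sqrt{1-t^2/4}$. The last two hold because the integrand is nonincreasing and at most one.

To *carve* a bounded subset of $\mathbb R^m$ at radius $\sigma$, draw i.i.d. uniform centers from a ball containing its $\sigma$-neighborhood. Assign each point to the first center within distance $\sigma$. Two points at distance $t\sigma$ then share a cell with probability

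$$\frac{\ell_m(t)}{2-\ell_m(t)}\ \ge\ \max\{\ell_m(t)/2,\ 1-2mt\}. \qquad(3)$$

Let $V$ be uniform in the unit ball of $\mathbb R^d$, and let $B_\kappa$ be the centered ball with $\lambda(B_\kappa)=\kappa$. Define

$$J(\kappa)=\lambda^2\{(x,y)\in B_\kappa^2:|x-y|\le1\}=\kappa\,\mathbb E\,\ell_d(|V|\kappa^{-1/d}).$$

Then $J(\kappa)/\kappa$ is nondecreasing and $h_d=J(1)\ge\ell_d(1)\ge cd^{-1/2}\beta^d$.

By the Riesz rearrangement inequality (Lieb & Loss, 2001, Theorem 3.7), among pairs of sets with given measures, concentric balls maximize the measure of pairs of points within distance one. Hence

$$\sum_{i\in A,\,j\in B}w_{ij}\le k^2J(\kappa)\qquad\text{whenever }|A|,|B|\le\kappa k. \qquad(4)$$

**Proposition 4** (Close pairs in a ball)**.** *For $\kappa\ge1$,*

$$\frac{J(\kappa)}\kappa\le1-\frac{\kappa^{-1/d}}4\qquad\text{and}\qquad\frac{J(\kappa)}\kappa\le\frac43\exp\Big(-\frac{d}{8\kappa^{2/d}}\Big).$$

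*If $d\ge3$, then also $J(\kappa)/\kappa\le\sqrt{27/(2\pi d)}\;\beta^d\kappa^{1/3}$.*

*Proof.* The first bound follows from (2) and $\mathbb E|V|\ge1/2$. For the second, write $|V|^2=e^{-2\xi/d}\ge1-2\xi/d$ with $\xi$ standard exponential. Then use $\ell_d(t)\le e^{-dt^2/8}$ and $\mathbb Ee^{\xi/4}=4/3$.

For the third, let $t_1,t_2,t_3$ be the sides of the triangle $0,x,y$, and let $\Delta$ be its area. Polar coordinates and the cosine rule turn $\lambda^2$ into

$$d(d-1)\frac{\omega_{d-1}}{\omega_d}\;t_1t_2t_3\,(2\Delta)^{d-3}\,dt_1\,dt_2\,dt_3 .$$

The product of the sines of the angles of a triangle is at most $\beta^3$, so $2\Delta\le\beta(t_1t_2t_3)^{2/3}$. Integrating over $t_1,t_2\le\kappa^{1/d}$ and $t_3\le1$ gives

$$J(\kappa)\le d(d-1)\sqrt{\frac{d+1}{2\pi}}\;\beta^{d-3}\Big(\frac3{2d}\Big)^3\kappa^{4/3}\le\sqrt{\frac{27}{2\pi d}}\;\beta^d\kappa^{4/3}.\qquad\square$$

### 4.2. Constructing embeddings

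*Proof of the lower bounds in Theorem 3.* If $p\ge d$, the inclusion map on a large cube gives $\gamma=1$.

Now let $m=d-p\ge1$ and write $x=(x',x'')\in\mathbb R^p\times\mathbb R^m$. Carve the second factor of $Q$ at a radius $\sigma<1$. Let $Tx$ be $x'$ plus an offset that depends on the cell of $x''$, with different offsets very far apart.

Suppose that $x''$ and $y''$ share a cell with center $u$, and that $|x'-y'|^2\le1-\sigma^2$. Every $v$ with $|Tv-Tx|\le|Ty-Tx|$ then lies in the unit ball around $(x',u)$. Hence $y\in U(x)$.

Apply this with $y=x+V$ on the event

$$\mathcal E=\{\sigma^2\le|V''|^2\le\sigma^2(1+1/m)\},$$

which forces $|V'|^2\le1-\sigma^2$. Averaging over the carving, using (2) and (3), and letting $Q$ grow gives

$$\gamma(d,p)\ge\tfrac12\,\mathbb P(\mathcal E)\,\ell_m\big(\sqrt{1+1/m}\big)\ge c\,\mathbb P(\mathcal E)\,m^{-1/2}\beta^m .$$

It remains to choose $\sigma$. The variable $|V''|^2$ has law $\mathrm{Beta}(m/2,p/2+1)$. With $\psi$ the digamma function, its logarithm has variance $\psi'(m/2)-\psi'(d/2+1)$. This is at most $30p/(md)$, because $|\psi''(t)|\le5/t^2$ for $t\ge1/2$. By Chebyshev's inequality, three quarters of the law of $\log|V''|^2$ is covered by $C\sqrt{pm/d}$ intervals of length $\log(1+1/m)$. (Note that $pm/d\ge1/2$.) One of these intervals gives $\mathbb P(\mathcal E)\ge c\sqrt{d/(pm)}$, as required. □

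This construction uses coordinates. For fixed $p$, the optimal order can be reached from $G$ alone in time $O(nk)$, by min-hashing (Broder, 1997).

**Proposition 5** (An ordinal algorithm)**.** *Order the vertices at random. Assign each $i$ to the first $u$ with $(u,i)\in G$, leaving it alone if there is none. Draw the resulting classes as tight, widely separated clusters on a line. The expected recall given $G$ is at least $h_d/4-o_P(1)$.*

*Proof.* Classes have at most $k$ members, so all edges inside a class are kept. Let $n_i$ be the in-degree of $i$ in $G$. The expected number of kept edges is at least $\sum1/(n_i+n_j)$, summed over triples with $(u,i),(u,j),(i,j)\in G$. By Proposition 2 with $Q$ large, there are at least $(h_d-O(\eta))nk^2$ such triples.

Since $\sum_iw_{ij}\le k$, inequality (1) gives $\sum_j(n_j-k)_+\le3\eta nk$. Vertices of in-degree above $2k$ therefore receive at most $6\eta nk$ edges. They occur as $i$ or $j$ in $O(\eta)nk^2$ triples, and every other triple contributes at least $1/(4k)$. □

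### 4.3. Bounds for arbitrary embeddings

By (4), $G$ has few edges between any two small sets. We show that a kNN graph in $\mathbb R^p$ must concentrate many of its edges between small sets. The difficulty is that its neighborhood radii can range over arbitrarily many scales.

Let $\tau_p^*$ be the largest number of unit vectors in $\mathbb R^p$ with pairwise inner products at most $1/2+1/(4p)$. Comparing volumes gives $\tau_p^*\le4^p$. Put $\kappa_1=4\tau_p^*$, and $\kappa_s=(12s)^p$ for integers $s\ge2$.

**Proposition 6** (Structure of kNN graphs)**.** *Let $F$ be any set of edges of the kNN graph of $n$ points in $\mathbb R^p$. Let $s\ge1$ be an integer with $K:=\kappa_sk\le n$. There are at most $6n/K$ pairwise disjoint products $A\times B$, with $|A|,|B|\le K$, that together contain at least $\theta_s|F|$ edges of $F$, where*

$$\theta_s=\frac{c\,(1-1/(4s^2))^{p/2}}{p^{3/2}\log(9ps)} .$$

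*Proof.* **Step 1: a random hierarchy.** Let $R_i$ be the distance from $z_i$ to its $k$-th neighbor, so that the open ball $B(z_i,R_i)$ contains $k$ points including $z_i$. Put $b=1+1/(20p)$. The *level* of $i$ is the integer $\nu$ with $b^{\nu-1}<R_i\le b^\nu$. Let $q$ be minimal with $\Lambda:=b^q\ge9ps$. Then $q\le Cp\log(9ps)$.

Choose a residue class modulo $q$ uniformly, and call $i$ *active* if its level belongs to it. For each $\nu$ in this class between the lowest and highest level, carve the configuration at radius $sb^\nu$, independently. For active $i$, let $\mathcal C(i)$ be the set of indices that share a cell with $i$ at its own level and at all higher levels of the class.

An edge $(i,j)$ *survives* if $i$ is active and $j\in\mathcal C(i)$. By (2) and (3), this has probability at least

$$\frac1q\cdot\frac{\ell_p(1/s)}2\Big(1-\sum_{a\ge1}\frac{2p}{s\Lambda^a}\Big)\ge\frac{\ell_p(1/s)}{4q}\ge\theta_s .$$

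Fix an outcome in which at least $\theta_s|F|$ edges of $F$ survive. Order the indices lexicographically by their cells, starting at the highest level. Every $\mathcal C(i)$ is then an interval. Cut the order into $\lceil n/K\rceil$ consecutive blocks of size at most $K$.

**Step 2: a packing bound.** Fix a block $B$. We claim that at most $K$ active indices $i$ have both $\mathcal C(i)\supset B$ and an edge into $B$.

Let $\nu$ be the lowest level among these indices, and rescale so that $b^{\nu-1}=1$. The block lies in one cell of level $\nu$, hence in a ball of radius $\rho=sb$, which we center at the origin.

*Indices of level $\nu$.* These lie in the same ball and have $R_i>1$. Choose a maximal subset of them with pairwise distances greater than one. Each chosen point accounts for at most $k$ indices. By volume, at most $(1+2sb)^p\le(4s)^p$ points are chosen.

For $s=1$ we can do better. At most one chosen point has norm below $1/2$. Two chosen points with norms $t\ge t'\ge1/2$ form an angle $\phi$ with

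$$\cos\phi\le\frac{t'^2+b^2-1}{2tt'}\le\frac12+2(b^2-1)\le\frac12+\frac1{4p}.$$

So at most $\tau_p^*+1$ points are chosen.

*Indices of higher level.* These have $R_i>\Lambda>8p\rho$, so at most $k$ of them satisfy $|z_i|\le4p\rho$. Among the others, repeatedly choose the remaining index $i$ of largest norm, and discard the at most $k$ remaining indices in the open ball $B(z_i,R_i)$. Since $i$ has an edge into $B$, we have $R_i\ge|z_i|-\rho$. Two chosen points with norms $t\ge t'>4p\rho$ are therefore at distance at least $t-\rho$, and

$$\cos\phi\le\frac{t'^2+2\rho t}{2tt'}\le\frac12+\frac1{4p}.$$

Thus there are at most $(\tau_p^*+1)k$ indices of higher level.

The total is at most $2(\tau_p^*+1)k$ for $s=1$, and at most $((4s)^p+4^p+1)k$ in general. This proves the claim.

**Step 3: counting.** Let $A(B)$ be the set of indices with a surviving edge into the block $B$. An interval $\mathcal C(i)$ meets at most two blocks that it does not contain. Together with Step 2, this gives

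$$\sum_B|A(B)|\le2n+K\lceil n/K\rceil .$$

Split each $A(B)$ into $\lceil|A(B)|/K\rceil$ parts of size at most $K$. The resulting products are disjoint and cover all surviving edges. Their number is at most $2n/K+2\lceil n/K\rceil\le6n/K$. □

With $\rho=0$, the greedy argument in Step 2 gives two classical facts. In-degrees in $\hat G$ are at most $\tau_pk$, and each point of $\mathbb R^p$ lies in at most $\tau_pk+1$ closed kNN balls.

*Proof of the upper bounds in Theorem 3.* Apply Proposition 6 to $F=G\cap\hat G$. By (1) and (4),

$$\theta_s|F|\le3\eta nk+\frac{6n}{\kappa_sk}\,k^2J(\kappa_s).$$

This holds for all $Z$ simultaneously. Letting $n\to\infty$ and then $\eta\to0$, Theorem 1 gives

$$\gamma(d,p)\le\frac{6}{\theta_s}\cdot\frac{J(\kappa_s)}{\kappa_s}. \qquad(5)$$

**Bound (i).** We may assume $d\ge3$. Taking $s=1$ in (5) and using Proposition 4,

$$\gamma(d,p)\le Cp^{3/2}\log(9p)\,(\tau_p^*)^{1/3}\,d^{-1/2}\beta^{d-p}.$$

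By Kabatiansky & Levenshtein (1978), unit vectors in $\mathbb R^p$ with pairwise angles at least a fixed $\phi<\pi/2$ number at most $2^{(H+o(1))p}$. Here $H=(1+a)\log_2(1+a)-a\log_2a$ and $a=(1-\sin\phi)/(2\sin\phi)$. At $\phi=\pi/3$ we have $H<0.402$, so continuity gives $\tau_p^*\le C2^{0.41p}$. Since $0.41/3<\frac23\log_2(1/\beta)=0.138\ldots$, the factor $p^{3/2}\log(9p)(\tau_p^*)^{1/3}$ is at most $C\beta^{-2p/3}$.

**Bound (ii).** Put $\varepsilon=(d-p)/d$ and $s=\lceil40^{1/\varepsilon}\rceil$. Then $\kappa_s^{2/d}\le144s^{2-2\varepsilon}\le0.09s^2$ and $(1-1/(4s^2))^{-p/2}\le e^{d/(6s^2)}$. By (5) and Proposition 4,

$$\gamma(d,p)\le Cp^{3/2}\log(9ps)\exp\Big(\frac d{6s^2}-\frac d{0.72s^2}\Big)\le Cd^3e^{-d/s^2},$$

where we used $1/\varepsilon\le d$. Finally, $s^2\le2000^{1/\varepsilon}$.

**Bound (iii).** Let $a_j$ be the in-degree of $j$ in $F$. Join two of its in-neighbors if they form an angle below $\pi/3$ at $z_j$. This graph has independence number at most $\tau_p$. By Turán's theorem it has at least $a_j^2/(2\tau_p)-a_j/2$ edges.

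If $i$ and $i'$ are joined and $z_i$ is the farther from $z_j$, then $|z_i-z_{i'}|<|z_i-z_j|$. So both ends of the edge $(i',j)\in G$ are neighbors of $i$ in $\hat G$. We count these triples by applying (4) to each of the $n$ neighborhoods of $\hat G$. An edge of $G$ lies inside at most $\tau_pk$ of them, so with (1) and Cauchy–Schwarz,

$$nk^2\Big(\frac{\mathrm{Rec}(Z)^2}{2\tau_p}-\frac1{2k}\Big)\le nk^2(h_d+3\eta\tau_p).$$

Passing to the limit proves (iii).

**Strict inequality for $p<d$.** We use the separator theorem of Miller et al. (1997). If $N$ balls in $\mathbb R^p$ cover no point more than $t$ times, one can delete $O_p(t^{1/p}N^{1-1/p})$ of them so that each component of the remaining intersection graph has at most $N(p+1)/(p+2)$ members.

Apply this repeatedly to the kNN balls of $Z$, until all components have at most $\kappa k$ members. Splitting a component of size $N$ costs $O_p((k/N)^{1/p})$ deletions per member, and sizes decrease geometrically. So $O_p(n\kappa^{-1/p})$ vertices are deleted, and they meet $O_p(nk\kappa^{-1/p})$ edges of $\hat G$. All other edges of $\hat G$ lie inside components. By (4), a component $S$ has weight at most $k^2J(|S|/k)\le k|S|J(\kappa)/\kappa$. Hence

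$$\gamma(d,p)\le1-\tfrac14\kappa^{-1/d}+O_p(\kappa^{-1/p}),$$

which is less than one for large $\kappa$. □

## 5. Local ordinal embedding: optimality

Recall ignores how far a lost neighbor has moved. The two objectives of Terada & von Luxburg (2014) are sensitive to this. For $\delta>0$ they are

$$\mathrm{Err}_{\rm hard}(Z)=\sum1\big[\,|z_i-z_j|\ge|z_i-z_l|\,\big],\qquad \mathrm{Err}_{\rm local}(Z)=\sum\big(|z_i-z_j|+\delta-|z_i-z_l|\big)_+^2 .$$

Both sums run over the $nk(n-1-k)$ triples in $(\star)$, and LOE minimizes the second. Ties in $Z$ are now allowed.

Assume that $X_i=\Phi(Y_i)$, where $\Phi:[0,1]^d\to\mathbb R^D$ is bi-Lipschitz and the $Y_i$ are i.i.d. with a density bounded away from zero and infinity. This covers positive continuous densities on convex bodies, as well as curved examples such as the Swiss roll. Constants in this section may depend on the distribution. Put $r=(k/n)^{1/d}$.

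**Theorem 7** (Optimality of LOE)**.** *Let $p<d$, $k/\log n\to\infty$ and $k/n\to0$. With probability tending to one, every configuration $\hat Z$ in $\mathbb R^p$ with $\mathrm{Err}_{\rm local}(\hat Z)\le2\inf\mathrm{Err}_{\rm local}$ satisfies*

$$c\,n^2k\,r^p\le\min_Z\mathrm{Err}_{\rm hard}(Z)\le\mathrm{Err}_{\rm hard}(\hat Z)\le C\,n^2k\,r^p .$$

*Proof.* Divide $[0,1]^d$ into congruent cells whose side is approximately a sufficiently small constant times $r$. By Chernoff's bound, with probability tending to one every cell contains between half and twice its expected number of points. On this event three things hold:

- Each cell has between $ck$ and $Ck$ points.
- Points in equal or adjacent cells are neighbors of each other in $G$.
- Every edge of $G$ has $|Y_i-Y_j|\le Cr$.

Let $z_i$ be $\delta/r$ times the first $p$ coordinates of $Y_i$. Edges then have length at most $C\delta$, and any ball of radius $O(\delta)$ contains $O(nr^p)$ points. Thus $\inf\mathrm{Err}_{\rm local}\le C\delta^2n^2kr^p$. The upper bound follows from $\delta^2\mathrm{Err}_{\rm hard}\le\mathrm{Err}_{\rm local}$.

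For the lower bound, define the total rank

$$\mathcal R(Z)=\sum_{(i,j)\in G}\#\{l:|z_l-z_i|\le|z_j-z_i|\}.$$

Then $\mathrm{Err}_{\rm hard}\ge\mathcal R-nk(k+1)$, and $nk^2=n^2kr^d=o(n^2kr^p)$. Proposition 8 below completes the proof. □

**Proposition 8** (An ordinal waist inequality)**.** *On the event above, every configuration in $\mathbb R^p$ has $\mathcal R(Z)\ge c\,n^2k\,r^p$.*

*Proof.* Let $G_0\subset G$ be the symmetric set of pairs in equal or adjacent cells. For all real numbers $u_1,\dots,u_n$,

$$\sum_{i,l}|u_i-u_l|\le\frac{Cn}{kr}\sum_{(i,j)\in G_0}|u_i-u_j|. \qquad(6)$$

To see this, join the cells of $i$ and $l$ by correcting one coordinate at a time, and pass through a uniformly chosen sample point in each intermediate cell. Two adjacent cells are used by $O(r^{-d-1})$ pairs of end cells. The expected load on an edge of $G_0$ is therefore $O(r^{-d-1})=O(n/(kr))$, and the triangle inequality gives (6).

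If $p=1$, let $u_i$ be the position of $z_i$ in sorted order. The left side of (6) is at least $cn^3$, and the sum on the right is at most $\mathcal R$. This proves the claim.

Let $p\ge2$. Following an idea of Har-Peled (2011), take a smallest closed ball containing at least $n/(2\cdot9^p)$ points. If its radius is zero, then $\mathcal R\ge cn^2k$. Otherwise normalize it to be $B(0,1)$. The ball $B(0,2)$ is covered by $9^p$ balls of radius $1/2$, so it contains fewer than $n/2$ points.

Apply (6) to $u_i=\min\{1,(2-|z_i|)_+\}$. The left side is at least $cn^2$. Let $G_1$ consist of the edges $e=(i,j)\in G_0$ with $|z_i|\le2$ and $z_i\ne z_j$. Put $z_e=z_i$ and $t_e=\min\{1,|z_i-z_j|\}$. By symmetry of $G_0$ we get $\sum_{G_1}t_e\ge cnkr$. Since $p\ge2$ and $|G_1|\le nk$, Jensen's inequality gives

$$\sum_{e\in G_1}t_e^{p/2}\ge cnk\,r^{p/2}.$$

Consider the function $\varphi=\sum_{e\in G_1}t_e^{-p/2}1_{B(z_e,t_e/2)}$. It is supported in $B(0,3)$, and $\int\varphi\ge cnkr^{p/2}$.

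A pair $e,e'$ contributes at most a constant to $\int\varphi^2$, and contributes nothing unless $|z_e-z_{e'}|\le\max\{t_e,t_{e'}\}$. Each vertex starts at most $k$ edges, so there are at most $2k\mathcal R$ contributing pairs. By Cauchy–Schwarz,

$$c\,n^2k^2r^p\le\Big(\int\varphi\Big)^2\le C\int\varphi^2\le Ck\,\mathcal R.\qquad\square$$

## 6. Conclusion and Discussion

Below the intrinsic dimension, the best achievable GARI depends only on $d$ and $p$. For a fixed output dimension it has order $d^{-1/2}(\sqrt3/2)^d$, so a low score on high-dimensional data need not indicate a poor algorithm. Randomly arranged clusters of at most $k$ points already attain this order, which supports the warning of Terada & von Luxburg against relying on GARI alone. Measured by the number of violated constraints, their soft objective is optimal up to a constant factor.

The exact exponent remains open when $p$ is proportional to $d$. We conjecture that $\gamma(d,p)=(\sqrt3/2)^{d-p}$ up to polynomial factors. Sphere packing bears on this question. If the classical lower bound $\tau_p\gtrsim(2/\sqrt3)^p$ (Wyner, 1965) is tight up to polynomial factors, Theorem 3(iii) gives $\gamma(d,p)\le\mathrm{poly}(d)(\sqrt3/2)^{(d-p)/2}$ for all $p<d$.

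Two restrictions also remain. Our limits take $n,k\to\infty$ with $d$ fixed, so they do not describe bounded $k$. Theorem 7 concerns near-global minimizers and does not show that the majorization algorithm finds one.
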